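# The Exact Moment Threshold for Sparse Kronecker Correlation Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leng and Pan showed that the sparse correlation factors of a Kronecker covariance can be estimated at the Gaussian rate from a fixed number of data matrices, assuming 48 finite moments. We determine exactly how many moments are needed. Given $n$ matrices of size $p\times q$ with $q\asymp p^\gamma$, the Gaussian rate for the column correlations can be guaranteed with failure probability $o(p^{-\beta})$ if and only if the number of bounded moments is at least
$$4+4\min\Big\{\frac{\gamma+\beta}{n},\ \frac{1+\beta}{n-1}\Big\}.$$
Sufficiency, including the endpoint, is proved for a new convex estimator. Necessity holds for all estimators. In particular, two observations and eight moments give the Gaussian rate with probability tending to one for every $\gamma$, whereas no fixed number of moments does so for one observation.

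*Keywords:* Correlation matrix, Heavy tails, Kronecker structure, Minimax lower bound, Non-asymptotic bound.

## 1. Introduction

Many experiments produce a few large matrices rather than many vectors. Let $X_1,\dots,X_n\in\mathbb R^{p\times q}$ be independent centred observations with
$$\operatorname{var}(\operatorname{vec}X_l)=\Psi\otimes\Sigma .$$
Every row carries information about the correlation matrix $R^\Psi$ of $\Psi$, so accurate estimation is possible even for bounded $n$.

Leng and Pan (2018) studied the model $X=BSA^{\mathsf T}$, where $S$ has independent and identically distributed entries. Their Theorem 1 bounds the Frobenius error of an $\ell_1$-penalized estimator of $R^\Psi$ by
$$C\sqrt{(s_\Psi+1)\frac{\log q}{np}}\tag{1}$$
with probability $1-q^{-0.9}$. Here $s_\Psi$ counts the nonzero off-diagonal entries of $\Psi$. They assume bounded spectra, $\log p\asymp\log q$, and 48 moments. We call (1) the Gaussian rate.

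Related work does not identify the moments that this rate requires. Zhou (2014) and, without sparsity, He and Cheng (2026) treat normal data. Shu and Nan (2019) allow a more general linear model, but under polynomial tails their rates contain a power of the dimension. Zhang et al. (2023) use truncation for bandable factors as $n\to\infty$. Niu et al. (2020) use Kendall's tau, which identifies correlations for elliptical copulas but not in the present model. For $p$ independent vectors of dimension $p^\gamma$, Cai and Liu (2011) obtain Gaussian rates by thresholding with more than $4+4\gamma$ moments, and Avella-Medina et al. (2018) need only four by using robust pilot estimators. The latter approach relies on independent rows. In our setting the unknown matrix $B$ can spread one large entry of $S$ over an entire column.

We show that, for $q\asymp p^\gamma$ and failure probability $o(p^{-\beta})$, the necessary and sufficient number of moments is
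$$r^*(n,\gamma,\beta)=4+4\min\Big\{\frac{\gamma+\beta}{n},\ \frac{1+\beta}{n-1}\Big\}.\tag{2}$$
The second fraction is read as $+\infty$ when $n=1$. For $q\asymp p$ and the confidence level of Leng and Pan, (2) replaces 48 by $4+7.6/n$.

The two fractions reflect different mechanisms. The first arises because a column is unlikely to be distorted by a large entry in all $n$ observations. When $q$ is very large, some columns will be. However, large entries act along only $p$ directions, namely the columns of $B$. If they are frequent, each direction recurs in other observations and can be detected by inner products between observations. This gives the second fraction, which does not involve $\gamma$.

Several ingredients are borrowed. The convex program and its basic inequality follow Xue et al. (2012), Cui et al. (2016) and Leng and Pan (2018). Entry-dependent thresholds appear in Cai and Liu (2011). Grouping observations is familiar from median-of-means estimation, and splitting entries into bounded and sparse parts is standard for heavy-tailed random matrices. Detecting a shared direction through inner products is an idea from dictionary learning (Arora et al., 2014). To our knowledge, the column scores below, the threshold (2) and its lower bound are new.

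We write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for vector norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_i$ for a coordinate vector and TV for total variation distance. The positive constants $c,C$ may change between occurrences.

Section 2 defines the estimator, Section 3 states the results and Section 4 concludes. The proofs are in the appendices.

## 2. Kronecker-structured estimation with column scores

**Condition (A).** $X_l=BS_lA^{\mathsf T}$, where $A,B$ are unknown square matrices with $AA^{\mathsf T}=\Psi$ and $BB^{\mathsf T}=\Sigma$. All entries of $S_1,\dots,S_n$ are independent copies of a variable $\xi$ with mean zero and variance one.

Choose $1\le m\le n$ and form $m$ disjoint groups of $\lfloor n/m\rfloor$ observations. Stack each group vertically into a matrix with $N=p\lfloor n/m\rfloor$ rows. For $\alpha=(k,u)$, let $x_\alpha$ be column $u$ of group $k$, and put
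$$g_{\alpha\alpha'}=x_\alpha^{\mathsf T}x_{\alpha'}/N .$$
Write $\alpha\nsim\alpha'$ if the two columns belong to different groups.

We first measure the excess squared length of a column over its shortest replicate:
$$\hat d_{ku}=g_{(k,u)(k,u)}-\min_{k'}g_{(k',u)(k',u)} .$$
This misses any distortion common to all groups. To account for it, fix $\lambda>0$ and define
$$\hat h=\min\big\{h\ge\lambda:\ g_{\alpha\alpha'}^2\le4(\hat d_\alpha+h)(\hat d_{\alpha'}+h)\ \text{ for all }\alpha\nsim\alpha'\big\}.\tag{3}$$
The *score* of column $\alpha$ is
$$\phi_\alpha=\lambda+\hat d_\alpha+\max_{\alpha'\nsim\alpha}\frac{g_{\alpha\alpha'}^2}{\hat d_{\alpha'}+\hat h},\tag{4}$$
where an empty maximum is zero.

For $u\ne v$, set $\omega_{uv}=\min_k(\phi_{ku}+\phi_{kv})$. Using the smallest minimizing $k$, let
$$\widetilde R_{uv}=\frac{x_{ku}^{\mathsf T}x_{kv}}{|x_{ku}|_2|x_{kv}|_2},$$
with $0/0=0$, and let $\widetilde R_{uu}=1$. Our estimator is
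$$\widehat R^\Psi=\arg\min_{R\succeq\epsilon I_q,\ R_{uu}=1}\ \frac12\|R-\widetilde R\|_F^2+\rho\sum_{u\ne v}\omega_{uv}|R_{uv}|,\tag{5}$$
where $\rho$ and $\epsilon$ are positive constants.

The inputs to this convex program take $O(m^2q^2N)$ operations to compute. If $m=1$, all weights equal $2\lambda$ and (5) is exactly the estimator of Leng and Pan. Transposing the data gives an estimator of $R^\Sigma$, to which all results apply with $p$ and $q$ interchanged.

## 3. Theory

**Condition (B).** The eigenvalues of $\Psi$ and $\Sigma$ lie in $[c_1,c_2]$, where $c_1>0$.

**Condition (C).** $q\le Kp^\gamma$, where $\gamma>0$.

**Condition (D$_r$).** $\mathbb E|\xi|^r\le K$.

Throughout, $q\ge2$ and $0<\epsilon\le c_1/c_2$. We begin with a non-asymptotic bound for every $r>4$.

**Theorem 1.** *Assume (A), (B) and (D$_r$) with $r>4$. Let $0<\delta\le1/2$ satisfy $q/\delta\le N^D$ for some $D>0$. Put*
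$$L=\log(q/\delta),\qquad \Lambda=\min\big\{(q/\delta)^{1/m},\ (NL/\delta)^{1/(m-1)}\big\},$$
*omitting the second term if $m=1$, and take*
$$\lambda\ge\sqrt{\frac LN}+\frac{(N\Lambda)^{2/r}}{N}.$$
*There are constants $\rho_0,C$, depending only on $r,K,c_1,c_2,m,D$, such that for $\rho\ge\rho_0$,*
$$P\big(\|\widehat R^\Psi-R^\Psi\|_F\le C\rho\lambda\sqrt{s_\Psi}\big)\ge1-\delta .$$

A suitable number of groups gives the Gaussian rate, with constants that do not depend on $n$.

**Corollary 1.** *Let $\beta\ge0$ and $p\ge8$. Assume (A)–(C) and (D$_r$) with $r\ge r^*(n,\gamma,\beta)$. Take*
$$m=\min\Big\{n,\Big\lceil\frac{4(\gamma+\beta)}{r-4}\Big\rceil\Big\},\qquad\lambda=C_1\sqrt{\frac{\log p}{np}} .$$
*For suitable $C_1,\rho,C$ depending only on $r,K,c_1,c_2,\gamma,\beta$, with probability at least $1-p^{-\beta}/\log p$,*
$$\|\widehat R^\Psi-R^\Psi\|_F\le C\sqrt{s_\Psi\frac{\log p}{np}} .$$

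If $\log p\asymp\log q$, the choice $\beta=0.9\gamma$ gives (1) with probability at least $1-q^{-0.9}$ for large $p$. The tuning does not use $s_\Psi$. When $r\ge4+4(\gamma+\beta)$ the corollary takes $m=1$. Hence, for $q\asymp p$, the original estimator already needs only 11.6 moments.

Below $r^*$, every estimator loses a power of $p$.

**Theorem 2.** *Fix $n\ge1$, $\gamma>0$, $\beta\ge0$, $2<r<r^*(n,\gamma,\beta)$ and $K>\mathbb E|N(0,1)|^r$. Let $q=\lfloor p^\gamma\rfloor$. Let $\mathcal P$ be the class of models satisfying (A) and (D$_r$) with $\Sigma=I_p$, $I_q\preceq\Psi\preceq2I_q$ and $s_\Psi\le2$. There is $c>0$ such that, for all large $p$,*
$$\inf_{\widehat R}\ \sup_{P\in\mathcal P}P\big(\|\widehat R-R^\Psi\|_F>p^{-1/2+c}\big)\ge\frac18\,p^{-\beta},$$
*where the infimum is over all estimators.*

Together, Corollary 1 and Theorem 2 show that (2) is exact for every fixed $n,\gamma,\beta$. Table 1 gives some values.

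**Table 1.** The threshold $r^*$, to two decimal places.

| Failure probability | $\gamma$ | $n=1$ | $n=2$ | $n=4$ | $n=20$ |
|---|---|---|---|---|---|
| $q^{-0.9}$ | 1 | 11.6 | 7.8 | 5.9 | 4.38 |
| $q^{-0.9}$ | 10 | 80 | 42 | 17.33 | 6.11 |
| $o(1)$ | 1 | 8 | 6 | 5 | 4.2 |
| $o(1)$ | 10 | 44 | 8 | 5.33 | 4.21 |

Theorem 2 also shows that Theorem 1 of Leng and Pan needs a restriction on $\gamma$, if its constant is to depend on the entry law only through the 48th moment. For $n=1$ and $\gamma>110/19$, apply Theorem 2 with $r=48$ and $\beta$ slightly below $0.9\gamma$. No estimator then satisfies (1) uniformly with probability $1-q^{-0.9}$. The union bound in their display (17) treats $p$ and $q$ as comparable.

## 4. Conclusion

Formula (2) gives the exact moment requirement for the Gaussian rate to hold over all sparsity levels in the model of Leng and Pan. It also quantifies the value of replication: at confidence tending to one, $n\ge2$ observations never require more than $4+4/(n-1)$ moments, whatever the polynomial growth of $q$.

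The least favourable models have $s_\Psi\le2$, and fewer moments may suffice if the rate is required only for polynomially large $s_\Psi$. We have not determined the minimax rate below the threshold, nor analysed a data-driven choice of the tuning constants.

## Appendix A: Column scores

The proof of Theorem 1 has three steps.

1. We attach to each column an unobserved distortion $d_\alpha$ that controls all its inner products (Lemmas 1 and 2).
2. We show that $\phi_\alpha\asymp d_\alpha$ simultaneously for all columns (Lemmas 3 and 4).
3. We bound the weights on the support of $\Psi$ (Appendix B).

In this appendix the assumptions of Theorem 1 hold, constants depend only on the parameters listed there, and $N$ exceeds a sufficiently large constant $N_0$. Note that $1\le L\le D\log N$.

Rescaling $A$ and $B$ reciprocally, assume $\operatorname{tr}\Sigma=p$. Let $\mathbf B=I_{\lfloor n/m\rfloor}\otimes B$ and $M=\mathbf B^{\mathsf T}\mathbf B$. Then $\operatorname{tr}M=N$, and the spectra of $M$ and $\Psi$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa\ge1$. We have
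$$x_{ku}=\mathbf Bz_{ku},\qquad z_{ku,i}=\sum_ja_{uj}s_{k,ij},$$
where the $s_{k,ij}$ are independent copies of $\xi$. Thus $\mathbb Eg_{(k,u)(k',v)}=\psi_{uv}1\{k=k'\}$.

The rows and columns of $A$ have Euclidean norm at most $\sqrt\kappa$. By Rosenthal's inequality, there is a constant $K_1\ge K\kappa^{r/2}$ that bounds the $r$th absolute moment of every linear combination of the $s_{k,ij}$ with coefficient norm at most $\sqrt\kappa$.

Fix $\theta\in(1/r,1/4)$ and put $\tau=N^\theta$. Split $z_\alpha=w_\alpha+y_\alpha$, where $w_{\alpha,i}=z_{\alpha,i}1\{|z_{\alpha,i}|\le\tau\}$.

**Lemma 1.** *There are constants $b\ge1$ and $C$ such that, with probability at least $1-\delta/4$, the following hold for all $\alpha,\alpha'$. The vector $y_\alpha$ has at most $b$ nonzero coordinates, and*
$$|Mw_\alpha|_\infty\le N^{1/4},\qquad|w_\alpha^{\mathsf T}Mw_{\alpha'}-N\mathbb Eg_{\alpha\alpha'}|\le C\sqrt{NL}.$$

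**Proof.** The probability that $y_\alpha$ has at least $b$ nonzero coordinates is at most $(K_1N^{1-r\theta})^b$. Choose an integer $b\ge(D+1)/(r\theta-1)$. A union bound over the $mq$ columns gives probability $O(\delta/N)$.

Put $\bar w_\alpha=w_\alpha-\mathbb Ew_\alpha$ and $v=\bar w_\alpha\pm\bar w_{\alpha'}$. The coordinates of $v$ are independent, centred, bounded by $4\tau$, and have bounded fourth moments. Let $x=C'L$, so that $x=O(\log N)$. Let $M_0$ be $M$ with its diagonal set to zero; its spectral norm is at most $\kappa$. By the inequalities of Bernstein and Hoeffding, outside an event of probability $O(e^{-x})$,
$$\Big|\sum_iM_{ii}(v_i^2-\mathbb Ev_i^2)\Big|\le C(\sqrt{Nx}+\tau^2x),\qquad|v|_2^2\le CN,$$
$$|Mv|_\infty+|M_0v|_\infty\le C\tau\sqrt{\log N}.$$

Let $v'$ be an independent copy of $v$. The decoupling inequality of de la Peña and Montgomery-Smith (1995) gives
$$P(|v^{\mathsf T}M_0v|>a)\le CP(C|v^{\mathsf T}M_0v'|>a)\quad\text{for all }a>0,$$
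with a universal $C$. Condition on a $v'$ satisfying the preceding bounds. Bernstein's inequality bounds $|v^{\mathsf T}M_0v'|$ by $C(\sqrt{Nx}+\tau^2x\sqrt{\log N})$, except with probability $2e^{-x}$.

Since $\theta<1/4$, both deviation bounds are $O(\sqrt{NL})$. Take $C'$ large, and use polarization and a union bound. With probability at least $1-\delta/8$, for all $\alpha,\alpha'$,
$$|\bar w_\alpha^{\mathsf T}M\bar w_{\alpha'}-N\operatorname{cov}(w_{\alpha,1},w_{\alpha',1})|\le C\sqrt{NL},$$
$$|\bar w_\alpha|_2\le C\sqrt N,\qquad|M\bar w_\alpha|_\infty\le C\tau\sqrt{\log N}.$$

Finally, $\tau^r\ge N$ gives $|\mathbb Ew_\alpha|_2\le K_1\sqrt N\tau^{1-r}\le1$ and
$$N|\operatorname{cov}(w_{\alpha,1},w_{\alpha',1})-\mathbb Eg_{\alpha\alpha'}|\le2K_1N\tau^{2-r}+1\le C\sqrt N .$$
Restoring the means changes the bilinear forms by $O(\sqrt N)$ and the sup norms by $O(1)$. The lemma follows. ∎

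Let $t^2=C_0N\lambda$, where the constant $C_0\ge2$ will be fixed in Lemma 3. We take it large enough that the two bounds in Lemma 1 are at most $t$ and $t^2$, respectively. In particular $t\ge N^{1/4}\ge\tau$. Define
$$\nu=\sqrt{b\kappa},\qquad\Delta_{\alpha\alpha'}=g_{\alpha\alpha'}-\mathbb Eg_{\alpha\alpha'},$$
$$d_\alpha=\Delta_{\alpha\alpha}+8\nu^2t^2/N,\qquad H=\max_u\min_kd_{ku}.$$
Call $\alpha'$ a *probe for row $i$* if $|z_{\alpha',i}|\ge8\nu^3t$ and every other coordinate of $z_{\alpha'}$ is at most $t$ in absolute value.

**Lemma 2.** *On the event of Lemma 1:*

(i) $d_\alpha\ge\lambda$, $\ d_\alpha\asymp\lambda+|z_\alpha|_\infty^2/N$, *and* $\Delta_{\alpha\alpha'}^2\le4d_\alpha d_{\alpha'}$ *for all* $\alpha,\alpha'$.

(ii) *If $d_\alpha>C\lambda$, there is a row $i$ such that $g_{\alpha\alpha'}^2\ge c\,d_\alpha d_{\alpha'}$ for every probe $\alpha'\nsim\alpha$ for row $i$.*

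**Proof.** Put $Y_\alpha=(y_\alpha^{\mathsf T}My_\alpha)^{1/2}$ and $T_\alpha=Y_\alpha+\nu t$. Sparsity gives
$$|y_\alpha|_1\le\nu Y_\alpha,\qquad\kappa^{-1/2}|y_\alpha|_\infty\le Y_\alpha\le\nu|y_\alpha|_\infty .$$
Hence $T_\alpha\asymp t+|z_\alpha|_\infty$. Expanding $z=w+y$ yields
$$|N\Delta_{\alpha\alpha'}-y_\alpha^{\mathsf T}My_{\alpha'}|\le\nu t(Y_\alpha+Y_{\alpha'})+t^2.\tag{6}$$
It follows that $N|\Delta_{\alpha\alpha'}|\le T_\alpha T_{\alpha'}$ and
$$N\Delta_{\alpha\alpha}\ge T_\alpha^2-4\nu tT_\alpha\ge T_\alpha^2/2-8\nu^2t^2 .$$
Thus $T_\alpha^2/2\le Nd_\alpha\le9T_\alpha^2$, which proves (i).

For (ii), take $C=729\nu^6C_0$, so that $Y_\alpha\ge8\nu^3t$. Since $Y_\alpha^2\le|y_\alpha|_1|My_\alpha|_\infty$, some row $i$ has $|(My_\alpha)_i|\ge Y_\alpha/\nu$.

Let $\alpha'\nsim\alpha$ be a probe for that row, and put $\zeta=|z_{\alpha',i}|$. Then $y_{\alpha'}=\pm\zeta\mathbf e_i+y'$ with $y'^{\mathsf T}My'\le\nu^2t^2$, and $Y_{\alpha'}\le\nu\zeta$. As $\mathbb Eg_{\alpha\alpha'}=0$, (6) gives
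$$N|g_{\alpha\alpha'}|\ge\frac{\zeta Y_\alpha}{\nu}-2\nu tY_\alpha-\nu^2t\zeta-t^2\ge\frac{\zeta Y_\alpha}{2\nu}.$$
Since $T_\alpha\le2Y_\alpha$ and $T_{\alpha'}\le2\nu\zeta$, this proves (ii). ∎

The next lemma is the main probabilistic step. Either every column has a nearly undistorted replicate, or every distorted column is exposed by a column of another group.

**Lemma 3.** *For $C_0$ large enough, with probability at least $1-\delta/2$ the event of Lemma 1 occurs and at least one of the following holds:*

(a) $H\le C\lambda$.

(b) *For each $\alpha$ with $d_\alpha>C\lambda$, there is $\alpha'\nsim\alpha$ with $d_{\alpha'}\ge H/C$ and $g_{\alpha\alpha'}^2\ge d_\alpha d_{\alpha'}/C$.*

**Proof.** Put $\varepsilon_0=K_1C_0^{-r/2}$ and $\pi=\varepsilon_0/\Lambda$. We may make $\varepsilon_0<1/3$ as small as needed. The choice of $\lambda$ gives $NK_1t^{-r}\le\pi$, so $P(|z_\alpha|_\infty>t)\le\pi$.

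Suppose first that $\Lambda^m=q/\delta$. Independence of the groups gives
$$P\big(\max_u\min_k|z_{ku}|_\infty>t\big)\le q\pi^m\le\varepsilon_0\delta .$$
Then (a) follows from Lemma 2(i).

Otherwise $m\ge2$, $\Lambda^{m-1}=NL/\delta$ and $\log\Lambda\le L$. With $\ell=8\log(1/\pi)$, we have
$$N\ell\pi^{m-1}\le8\varepsilon_0\{1+\log(1/\varepsilon_0)\}\,\delta.\tag{7}$$
Let $\bar a_j=\max_u|a_{uj}|$, attained at $u(j)$, and define
$$\mu(x)=\sum_jP(\bar a_j|\xi|\ge x).$$
Let $T$ be the smallest of the numbers $32\nu^3t\,2^l$, $l=0,1,\dots$, with $\mu(T)\le\ell$. This number is deterministic.

*Step 1: $H\le CT^2/N$ with high probability.* For independent centred variables $\xi_j$ with total variance at most $\kappa$, the inequality of Fuk and Nagaev (1971) implies
$$P\Big(\Big|\sum_j\xi_j\Big|\ge b'T\Big)\le\sum_jP(|\xi_j|\ge T)+2\Big(\frac{e\kappa}{b'T^2}\Big)^{b'} .$$
Take $b'=2D+5$. Write $P_{uj}=P(|a_{uj}\xi|\ge T)$ and $f_u=N\sum_jP_{uj}$. Since $T^2\ge\sqrt N$,
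$$P(|z_{ku}|_\infty\ge b'T)\le f_u+N^{-D-1}.$$
Markov's inequality gives $f_u\le NK_1T^{-r}\le\pi$ and
$$P_{uj}^2\le KT^{-r}|a_{uj}|^r\,P(\bar a_j|\xi|\ge T).$$
By the Cauchy–Schwarz inequality, omitting terms with $a_{uj}=0$,
$$\sum_uf_u^2\le N^2\kappa\sum_{u,j}\frac{P_{uj}^2}{a_{uj}^2}\le N^2\kappa KT^{-r}\sum_jP(\bar a_j|\xi|\ge T)\sum_u|a_{uj}|^{r-2}\le N\pi\ell .$$
The last step uses $\sum_u|a_{uj}|^{r-2}\le\kappa^{(r-2)/2}$, which holds because $r-2\ge2$. Therefore $\sum_uf_u^m\le N\ell\pi^{m-1}$, and
$$P\big(\max_u\min_k|z_{ku}|_\infty\ge b'T\big)\le2^m(N\ell\pi^{m-1}+\delta/N)\le\delta/8$$
by (7), for small $\varepsilon_0$ and large $N$. Outside this event, Lemma 2(i) gives $H\le CT^2/N$. If $T=32\nu^3t$, this is (a).

*Step 2: if $T>32\nu^3t$, every row has probes.* In this case $\mu':=\mu(T/2)>\ell$. Fix a group $k$ and a row $i$, and let
$$\mathcal J=\{j:\bar a_j|s_{k,ij}|\ge T/2\}.$$
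Chernoff's bound gives $P(|\mathcal J|\le\mu'/2)\le e^{-\mu'/8}\le\pi$.

Call $j$ *spoiled* if
$$|z_{k,u(j)}-a_{u(j)j}s_{k,ij}\mathbf e_i|_\infty>t .$$
This event is independent of $s_{k,ij}$ and has probability at most $\pi$. The expected number of spoiled elements of $\mathcal J$ is therefore at most $\pi\mu'$. This number reaches $\mu'/2$ with probability at most $2\pi$.

Consequently, with probability at least $1-3\pi$, some $j\in\mathcal J$ is not spoiled. Then $\alpha'=(k,u(j))$ is a probe for row $i$ with $|z_{\alpha',i}|\ge T/2-t\ge T/4$.

By independence of the groups, the probability that for some $(k,i)$ none of the other $m-1$ groups contains such a probe is at most
$$mN(3\pi)^{m-1}\le3m\varepsilon_0\delta\le\delta/8 .$$
By Lemma 2(i) and Step 1, these probes satisfy $d_{\alpha'}\ge cT^2/N\ge c'H$. Lemma 2(ii) now gives (b). ∎

**Lemma 4.** *On the event of Lemma 3, $c\,d_\alpha\le\phi_\alpha\le Cd_\alpha$ for every $\alpha$.*

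**Proof.** Since $\hat d_{ku}=d_{ku}-\min_{k'}d_{k'u}$,
$$\hat d_\alpha\le d_\alpha\le\hat d_\alpha+H.\tag{8}$$
By Lemma 2(i), $h=H$ is feasible in (3). Hence $\lambda\le\hat h\le H$.

We claim that $\hat h\ge cH$. This is immediate under (a). If (a) fails, choose $\alpha$ with $d_\alpha=H$ and $\hat d_\alpha=0$, and take $\alpha'$ from (b). By (3),
$$Hd_{\alpha'}/C\le g_{\alpha\alpha'}^2\le4\hat h(d_{\alpha'}+H)\le4(1+C)\hat h\,d_{\alpha'},$$
which proves the claim.

By the claim and (8), $\hat d_{\alpha'}+\hat h\ge c\,d_{\alpha'}$ for every $\alpha'$. Lemma 2(i) then bounds each term of (4) by $Cd_\alpha$.

For the lower bound, under (a) we have $d_\alpha\le\hat d_\alpha+C\lambda\le C\phi_\alpha$. The bound is also immediate if $d_\alpha\le C\lambda$. In the remaining case, (b) gives
$$\phi_\alpha\ge\frac{d_\alpha d_{\alpha'}}{C(d_{\alpha'}+H)}\ge c\,d_\alpha.\qquad∎$$

## Appendix B: Upper bounds

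**Proof of Theorem 1.** Suppose $N\le N_0$ and take $\rho_0\ge\sqrt{N_0}$. Then $\rho\lambda\ge1$ and $\rho\omega_{uv}\ge2$, so (5) returns $I_q$. Its error is at most $\sqrt{s_\Psi}\le\rho\lambda\sqrt{s_\Psi}$.

Now let $N>N_0$ and work on the event of Lemma 3. Fix $u\ne v$, and let $k$ be the group selected for this pair. By Lemma 2(i), the two sample variances and the sample covariance in that group are within $2(d_{ku}+d_{kv})$ of their means.

If this quantity is at most $1/(2\kappa)$, the correlation is a Lipschitz function of these three entries on the relevant range. Otherwise we use $|\widetilde R_{uv}-R^\Psi_{uv}|\le2$. In both cases Lemma 4 gives, for $\rho_0$ large enough,
$$|\widetilde R_{uv}-R^\Psi_{uv}|\le C(d_{ku}+d_{kv})\le\rho_0\omega_{uv}.$$

Let $\Theta=\widehat R^\Psi-R^\Psi$, and let $\mathcal S$ be the off-diagonal support of $\Psi$. The matrix $R^\Psi$ is feasible in (5), since its eigenvalues are at least $c_1/c_2$. Comparing objective values,
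$$\tfrac12\|\Theta\|_F^2\le\rho\sum_{u\ne v}\omega_{uv}\big(|\Theta_{uv}|+|R^\Psi_{uv}|-|R^\Psi_{uv}+\Theta_{uv}|\big)\le2\rho\sum_{\mathcal S}\omega_{uv}|\Theta_{uv}| .$$
Thus
$$\|\Theta\|_F\le4\rho\Big(\sum_{\mathcal S}\omega_{uv}^2\Big)^{1/2}.\tag{9}$$

We may assume $s_\Psi>0$. By Lemmas 2 and 4, $\omega_{uv}\le C(\lambda+V_{uv}/N)$, where
$$V_{uv}=\min_k\max\big(|z_{ku}|_\infty^2,|z_{kv}|_\infty^2\big).$$
Bounding the minimum by the geometric mean and using independence gives $\mathbb EV_{uv}^{rm/2}\le(2NK_1)^m$. Since $rm/4\ge1$, Jensen's inequality yields
$$\mathbb E\Big(s_\Psi^{-1}\sum_{\mathcal S}V_{uv}^2\Big)^{rm/4}\le(2NK_1)^m .$$
By Markov's inequality and $\Lambda\ge\delta^{-1/m}$, with probability at least $1-\delta/4$,
$$\Big(s_\Psi^{-1}\sum_{\mathcal S}V_{uv}^2\Big)^{1/2}\le\{2NK_1(4/\delta)^{1/m}\}^{2/r}\le CN\lambda .$$
Substitution in (9) completes the proof. ∎

**Proof of Corollary 1.** Put $a=r/4-1$ and $\delta=p^{-\beta}/\log p$. The chosen $m$ is bounded independently of $n$ and satisfies $r\ge r^*(m,\gamma,\beta)$. Also $N\ge\max\{p,np/(2m)\}$, $L\le C\log p$, and $q/\delta\le N^D$ for a constant $D$.

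If $a\ge(\gamma+\beta)/m$, then
$$\Lambda\le(Kp^{\gamma+\beta}\log p)^{1/m}\le CN^a\log p .$$
Otherwise $m\ge2$ and $a\ge(1+\beta)/(m-1)$. Then
$$\Lambda\le CN^a(\log p)^{2/(m-1)},\qquad\frac2{m-1}\le1+a=\frac r4 .$$
In both cases $N\Lambda\le C(N\log p)^{r/4}$. The lower bound on $\lambda$ in Theorem 1 is therefore at most $C\sqrt{\log p/(np)}$, and the theorem applies. ∎

## Appendix C: Lower bound

We show that a column containing one large entry in every observation can imitate a column with larger variance. The difficulty is that other large entries may reveal $B$. The following lemma allows most of them to be concealed by a rotation.

**Lemma 5.** *Let $Q\ge2d$. Let $G$ be a $d\times Q$ standard Gaussian matrix, and let $V$ be an independent Haar orthogonal matrix of order $Q$. For deterministic $d\times Q$ matrices $Y,Y'$,*
$$\mathrm{TV}(G+YV,\ G+Y'V)\le C\,Q^{-1/2}\|YY^{\mathsf T}-Y'Y'^{\mathsf T}\|_F ,$$
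*where $C$ is universal.*

**Proof.** The law of $G+YV$ equals that of $(G+Y)V$ and depends only on $\Omega=YY^{\mathsf T}$. Put $\Omega'=Y'Y'^{\mathsf T}$. Apply the triangle inequality through
$$\Omega+(\Omega'-\Omega)_+=\Omega'+(\Omega-\Omega')_+,$$
where the subscript denotes the positive semidefinite part. It then suffices to treat $\Omega'=\Omega+FF^{\mathsf T}$, with $F$ of size $d\times Q'$ and $Q'=Q-d\ge d$.

We may use $Y=[\Omega^{1/2},0]$ and $Y'=[\Omega^{1/2},FW]$, where $W$ is an independent Haar matrix of order $Q'$. By data processing, the distance is at most $\mathrm{TV}(G',G'+FW)$, with $G'$ standard Gaussian. Integrating the squared likelihood ratio gives
$$1+\chi^2(G'+FW\,\|\,G')=\mathbb E\exp\operatorname{tr}(F^{\mathsf T}FW).$$

We compare $W$ with a Gaussian matrix, as in Marcus and Pisier (1981). A square standard Gaussian matrix of order $Q'$ has polar decomposition $WZ$, with independent factors and $\mathbb EZ=\sigma I$. Since $\mathbb E\operatorname{tr}Z^2=Q'^2$ and $\mathbb E\operatorname{tr}Z^4\le3Q'^3$, Hölder's inequality gives $\sigma^2\ge Q'/3\ge Q/6$. By Jensen's inequality,
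$$\mathbb E\exp\operatorname{tr}(F^{\mathsf T}FW)\le\mathbb E\exp\{\operatorname{tr}(F^{\mathsf T}FWZ)/\sigma\}\le\exp(3\|FF^{\mathsf T}\|_F^2/Q).$$
The bound $\mathrm{TV}\le\min\{1,\sqrt{\chi^2}\}$ finishes the proof. ∎

**Construction.** The notation below is local to this appendix, and limits are taken as $p\to\infty$. Choose $a$ with
$$\max\{r/4-1,\ \beta/n\}<a<r^*/4-1 .$$
For a small constant $c_0>0$, set
$$\pi=p^{-a},\quad\eta=\pi/p,\quad t^2=p^{1/2+c_0},\quad\varepsilon=t^2/p,\quad J=2\lfloor p^{na-\beta}/8\rfloor .$$
By (2), $0<na-\beta<\gamma$ and $(n-1)a-\beta<1$. Hence, for $c_0$ small enough,
$$J=o(q),\quad J\pi^n\sim p^{-\beta}/4,\quad\varepsilon\to0,\quad\eta t^{\max(r,4)}\to0,\quad J\pi\varepsilon^2\to0.\tag{10}$$

Let $\xi=(g+y)/\sqrt{1+\eta t^2}$, where $g$ is standard normal and $y$ is independent of $g$. The variable $y$ equals each of $\pm t$ with probability $\eta/2$ and is zero otherwise. By (10) and Minkowski's inequality, (D$_r$) holds for large $p$.

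Take $B=U$, a Haar orthogonal matrix of order $p$, and put $Q=q-J$. If $Q\ge2np$, let $V$ be an independent Haar matrix of order $Q$ and call the last $Q$ columns *hidden*. Otherwise let $V=I_Q$ and hide no columns. The remaining columns are *visible*, and there are at most $J+2np$ of them. Define
$$A_0^{\mathsf T}=\operatorname{diag}(H_2,\dots,H_2,V),\qquad H_2=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

For $1\le j\le J$, let $A_j=A_0D_j$, where $D_j$ is the identity with its $j$th diagonal entry replaced by $\sqrt{1+\varepsilon}$. Put $D_0=I$. The corresponding column covariances are
$$\Psi_0=I,\qquad\Psi_j=I+\varepsilon(A_0\mathbf e_j)(A_0\mathbf e_j)^{\mathsf T}.$$
For every realization of $(U,V)$, these models belong to $\mathcal P$. Their correlation matrices $R_j$ do not depend on $(U,V)$, and
$$\|R_j-I\|_F=\frac{\sqrt2\,\varepsilon}{2+\varepsilon}>\frac{2\varepsilon}5,\qquad1\le j\le J.\tag{11}$$

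Let $P_j$ be the law of the data under $A_j$, averaged over $U$ and $V$. Undo the known scale factor and the blocks $H_2$. By Gaussian rotation invariance, the data can then be represented as
$$\{G_k+UY_k\operatorname{diag}(I_J,V)\}D_j,\qquad k=1,\dots,n .$$
Here $G_k$ is standard Gaussian, $Y_k$ has independent entries distributed as $y$, and all the matrices $G_k,Y_k,U,V$ are independent.

Let $\mathcal F_j$ be the event that column $j$ of every $Y_k$ has exactly one nonzero entry. These events are independent, with common probability
$$\varrho=\{\pi(1-\eta)^{p-1}\}^n\sim\pi^n .$$

**Lemma 6.** *As laws of the data, $\max_{1\le j\le J}\mathrm{TV}\{P_0(\cdot\mid\mathcal F_j),P_j\}\to0$.*

**Proof.** Fix $j$; none of the bounds will depend on it. Condition on all columns of the $Y_k$ other than column $j$. These have the same law in the two experiments.

Let $\mathcal I$ be the set of rows in which some $Y_k$ has a nonzero entry in a visible column other than $j$. Then $\mathbb E|\mathcal I|\le n\pi(J+2np)$. Since $p\pi\varepsilon^2=\eta t^4$ and $\varepsilon^2\ge1/p$, (10) gives
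$$\varepsilon^2\,\mathbb E|\mathcal I|\to0,\qquad\mathbb E|\mathcal I|=o(p).\tag{12}$$
We may therefore restrict to $|\mathcal I|\le p/2$. Put $\mathcal E=\operatorname{span}\{\mathbf e_i:i\notin\mathcal I\}$ and $p'=p-|\mathcal I|$.

Under $P_0(\cdot\mid\mathcal F_j)$, column $j$ of $Y_k$ is $tv_k$, where the $v_k$ are independent uniform signed coordinate vectors. At a cost $O\{(|\mathcal I|+1)/p\}$ in total variation, condition them to be orthogonal and to lie in $\mathcal E$. We make two further changes to this experiment.

*Step 1: randomizing the directions.* Let $f=(f_1,\dots,f_n)$ be an independent uniform orthonormal frame in $\mathcal E$. Let $\Pi$ be the projection onto the span of all the $v_k$ and $f_k$. Choose measurably an orthogonal matrix $O$ that maps each $v_k$ to $f_k$ and fixes $\ker\Pi$ pointwise.

Replacing $U$ by $UO$ leaves the law of the data unchanged, by Haar invariance. Column $j$ of observation $k$ becomes $G_k\mathbf e_j+tUf_k$. The other visible columns are unaffected, because $O$ fixes $\mathcal E^\perp$.

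If there are hidden columns, stack those of $Y_1,\dots,Y_n$ into an $np\times Q$ matrix $Y$. The hidden data are now $G+(I_n\otimes UO)YV$. Replace them by $G+(I_n\otimes U)YV$. Put $\Xi=YY^{\mathsf T}-Q\eta t^2I$. By Lemma 5, applied conditionally on $(U,Y,v,f)$, the cost is at most
$$CQ^{-1/2}\|(I_n\otimes O)\Xi(I_n\otimes O)^{\mathsf T}-\Xi\|_F\le4CQ^{-1/2}\|(I_n\otimes\Pi)\Xi\|_F .$$
The inequality uses $O-I=(O-I)\Pi$.

The conditional law of $\Pi$ is invariant under signed permutations of the coordinates of $\mathcal E$. Its conditional mean is therefore at most $(2n/p')I$ in the positive semidefinite order. Moreover,
$$\mathbb E\|\Xi\|_F^2\le npQ\eta t^4+(np)^2Q\eta^2t^4\le2npQ\eta t^4 .$$
The average cost is thus $O(\sqrt{\eta t^4})=o(1)$. After this change, $f$ enters the data only through column $j$.

*Step 2: replacing the frame by Gaussian vectors.* Let $P_{\mathcal E}$ be the projection onto $\mathcal E$. Write $f=Z(Z^{\mathsf T}Z)^{-1/2}$, where $Z$ has $n$ independent $N(0,P_{\mathcal E})$ columns. Then
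$$\mathbb E\|tf-tZ/\sqrt{p'}\|_F\le t\,\mathbb E\|I_n-Z^{\mathsf T}Z/p'\|_F\le C\sqrt\varepsilon .$$
Shifting a standard Gaussian vector changes its law in total variation by at most the length of the shift. At cost $O(\sqrt\varepsilon)$, we may therefore replace $tf$ by $tZ/\sqrt{p'}$.

Given $U$, the $n$ copies of column $j$ are now independent of each other and of the remaining data. Each is centred Gaussian with covariance $I+(t^2/p')UP_{\mathcal E}U^{\mathsf T}$. The squared Frobenius distance from this matrix to $(1+\varepsilon)I$ is
$$|\mathcal I|\varepsilon^2+p'(t^2/p'-\varepsilon)^2\le2|\mathcal I|\varepsilon^2 .$$
Both covariances have spectra in $[1,3]$. By Pinsker's inequality, replacing these columns by independent $N(0,(1+\varepsilon)I)$ vectors costs $O(\varepsilon\sqrt{|\mathcal I|})$. By (12), the average cost tends to zero.

The resulting law is $P_j$ conditioned on column $j$ of every $Y_k$ being zero. That event has probability at least $1-n\pi\to1$, which proves the lemma. ∎

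**Proof of Theorem 2.** Suppose an estimator has error exceeding $\varepsilon/5$ with probability less than $p^{-\beta}/8$ under every model in $\mathcal P$. The same then holds under the mixtures $P_0,\dots,P_J$.

Let $\mathcal A=\{\|\widehat R-I\|_F>\varepsilon/5\}$. Then $P_0(\mathcal A)\le p^{-\beta}/8$, and (11) gives $P_j(\mathcal A)\ge7/8$ for $j\ge1$. By Lemma 6 and Bonferroni's inequality,
$$P_0(\mathcal A)\ge\sum_jP_0(\mathcal A\cap\mathcal F_j)-\sum_{j<j'}P(\mathcal F_j\cap\mathcal F_{j'})\ge J\varrho\Big\{\frac78-o(1)-\frac{J\varrho}2\Big\}.$$
Since $J\varrho\sim p^{-\beta}/4$, the right side is at least $\{3/16-o(1)\}p^{-\beta}$. This is a contradiction for large $p$. The theorem follows with any $0<c<c_0$. ∎
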